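\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\MLP}{MLP}
\DeclareMathOperator{\LN}{LN}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A short proof of first-order expressivity\\ for an interpretable genomic neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
ARGMINN is a neural network which predicts the regulatory activity of DNA by detecting motifs and combining them through attention. Its designers proved that, at any fixed sequence length, it can recognize every arrangement of motifs definable in first-order logic. Their proof is an induction over attention layers, and it relies on a nearly saturated softmax, the universal approximation theorem, and a lemma on residual connections. Here, we derive the theorem from three exact, one-line identities. The resulting classifier has explicit weights, a \textit{single} attention layer, and one hidden unit per rule, and its filters are the weight matrices of the motifs. The argument allows negated motifs, and it extends to the sinusoidal encodings and layer normalization used in practice.
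\end{abstract}

\section{Introduction}
\label{sec:intro}

Proteins regulate genes by binding to short patterns in DNA, called motifs. Whether a sequence is active depends on which motifs it contains and on their syntax (e.g., their order, spacing, and orientation). First-order logic is a natural language for such rules: one can say, for instance, that there is a position which carries one motif and is followed at a given distance by another. A model meant to reveal these rules should at least be able to represent them.

\citet{Tseng2024} introduced the mechanistically interpretable architecture ARGMINN, and their main theorem is that it represents every such rule. Their proof writes a sentence as a disjunction of $n$ conjunctions, pads the conjunctions to a common length $d_{max}$, and builds $d_{max}$ attention layers of $n$ heads each. Every layer tests one more motif in each conjunction. An induction tracks the partial results through the memory stream, with a failed test signaled to the next layer by diffuse attention. The softmax is driven close to a hard selection, and the feed-forward networks are supplied by the universal approximation theorem together with Lemma 19 of \citet{Chiang2023}.

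In this work, we show that the motifs need not be tested in turn. The truth value of every test can be made an exact \emph{linear} function of the output of one attention layer, and the rest of the proof is counting. Specifically: \textbf{1)} the difference of two filters tests a binding threshold; \textbf{2)} the difference of two heads reads a position; and \textbf{3)} one ReLU tests a conjunction. No induction, approximation, or external theorem on neural networks is needed.

In Section \ref{sec:arch}, we recall the architecture. In Section \ref{sec:theory}, we state the theorem and work through an example. The complete proof is in Appendix \ref{app:thm}.

\section{Related Work}
\label{sec:related}

The only earlier proof for ARGMINN that we know of is that of \citet{Tseng2024}. We keep its starting point: motifs are stored in the filters, positions are one-hot encoded, and the sentence is put in disjunctive normal form.

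Since there are finitely many sequences of length $\ell$, one could instead adapt a general memorization argument. \citet{Kajitsuka2024} show that one softmax head can give distinct inputs distinct codes, using a separation estimate for the Boltzmann operator, and \citet{Zhang2015} obtain such codes from geometrically weighted sums. This route needs both an injectivity argument and a lookup table, which may have $4^{\ell}$ entries even for a short sentence. Our proof needs neither, and the size of its network follows that of the normal form.

Our three identities have precedents, and our contribution is to reduce the theorem to them. Conjunction by counting goes back to \citet{McCulloch1943}. ReLU constructions for comparisons and Boolean functions are collected by \citet{Yang2025}, as is the $(+1,-1)$ encoding which we use to pass through layer normalization. Using many heads to gather tokens from prescribed positions is also standard \citep{Cordonnier2020,Takakura2023}. Closest to our second identity is the recent preprint \emph{Approximation Theory for Transformers} \citep[Appendix B.1.1]{ATT2026}, which works with positional scores whose softmax weights form an invertible matrix, and gives both one-hot and Vandermonde examples. We use the same principle. In our main proof, an extra uniform head reduces the inversion to one subtraction, much as \citet{Ye2025} subtract two attention maps to cancel their common background.

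\section{ARGMINN Architecture}
\label{sec:arch}

We use the model of the original proof \citep[Appendix A.1]{Tseng2024}. As there, the input is a one-hot-encoded DNA sequence $S\in\{0,1\}^{\ell\times 4}$ of fixed length $\ell$, and the dimensions and weights of the network may depend on $\ell$ and on the sentence to be recognized.

\subsection{Module 1: Motif Scanners}

The first module has $n_f$ filters of width $w$. Let $S_1,\ldots,S_L\in\{0,1\}^{w\times 4}$ be the windows of $S$, where $L=\ell-w+1$. A filter with weights $W\in\mathbb{R}^{w\times 4}$ and bias $\beta$ has activation $\ReLU(\langle W,S_p\rangle+\beta)$ at position $p$. The $n_f$ activations at $p$ form a vector $A_p$.

\subsection{Module 2: Syntax Builder}

The second module reads the tokens $X_p=A_p\Vert P_p$, where $P_p\in\mathbb{R}^{\ell}$ is the one-hot encoding of $p$ and $\Vert$ is concatenation. It maintains a memory vector, whose initial value $m_0$ is all ones. In layer $l$, each head has its own matrices $W_Q,W_K,W_V$. It forms one query $q=W_Qm_{l-1}\in\mathbb{R}^{D}$ and outputs
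\begin{equation*}
    \frac{\sum_{p=1}^{L}e^{s_p}\,W_VX_p}{\sum_{p=1}^{L}e^{s_p}},
    \qquad\text{where}\quad s_p=\frac{\langle q,W_KX_p\rangle}{\sqrt{D}}.
\end{equation*}
The outputs of the heads are concatenated into a vector $z$, and the memory becomes
\begin{equation*}
    m_l=m_{l-1}+\MLP(z).
\end{equation*}
The MLP consists of two affine maps with a ReLU between them. The pre-sigmoid prediction $\hat y$ is a linear function of the final memory.

\section{Theoretical results}
\label{sec:theory}

A \emph{motif} $\mu$ is given by a real position-weight matrix $W_\mu$. Its \emph{binding strength} $b_{\mu,p}$ is the inner product of $W_\mu$ with the stretch of $S$ which starts at $p$. We consider first-order sentences whose variables range over positions, and which are built from \emph{atoms} $b_{\mu,p}\geq t$ and arbitrary relations between positions (e.g., order or distance). The occurrence of an exact subsequence is such an atom: take its one-hot matrix as $W_\mu$ and its length as $t$. A \emph{literal} is an atom or its negation. A classifier \emph{recognizes} a sentence if $\hat y>0$ on exactly those sequences of length $\ell$ which satisfy it.

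The first assertion below is Theorem 1 of \citet{Tseng2024}, and the second records what our proof constructs. We write $\ind{\phi}\in\{0,1\}$ for the truth value of $\phi$.

\begin{theorem}
\label{thm:main}
For each length $\ell$ and each first-order sentence $\sigma$ about motifs or subsequences, some ARGMINN classifier recognizes $\sigma$.

More precisely, write $\sigma$ as $\phi_1\lor\cdots\lor\phi_n$, where the $\phi_i$ are conjunctions of literals which together involve $k$ motif--threshold pairs and $r$ positions. Then there is a classifier with $2k$ filters, one attention layer of $r+1$ heads, and $n$ hidden units, whose prediction is
\begin{equation*}
    \hat y=\sum_{i=1}^{n}\ind{\phi_i}-\frac12 .
\end{equation*}
The weights of each filter are the matrix of a motif in $\sigma$, padded with zeros to the largest motif width.
\end{theorem}

The implemented network \citep[Appendix C.2]{Tseng2024} uses sinusoidal encodings and layer normalization, neither of which is treated in the original proof. Our construction accommodates both. It can also be run on precisely the filters of the original proof.

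\begin{corollary}
\label{cor:variants}
One attention layer still suffices to recognize $\sigma$:
\begin{enumerate}
    \item[\textnormal{(a)}] with sinusoidal positional encodings;
    \item[\textnormal{(b)}] with either encoding and the update $m_1=m_0+\LN(\MLP(\LN(Tz)))$, where $T$ is a learned affine map which preserves dimension and $\LN$ is layer normalization;
    \item[\textnormal{(c)}] with a single zero-bias filter per motif, if the motif matrices are non-negative and the MLP has a second hidden layer.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix \ref{app:proofs}. The idea of Theorem \ref{thm:main} is as follows. A motif has only finitely many possible strengths, so two copies of its filter with slightly different biases differ by a multiple of the truth value of the threshold test. Next, a head which counts position $p$ twice and every other position once differs from a uniform head, after rescaling, by exactly the token at $p$. Both operations are linear. The first affine map of the MLP can therefore count the false literals in each $\phi_i$, and its ReLU can test whether that count is zero.

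\subsection{A worked example}

The protein REST binds two half sites, and \citet{Tseng2024} use it to test expressivity. Consider one orientation and one offset $g$, with both half sites of width $w$:
\begin{equation*}
    \sigma:=\exists p\;\big(b_{\mathrm{left},p}\geq t\;\land\;b_{\mathrm{right},p+g}\geq t'\big).
\end{equation*}
Four filters and one attention layer provide the bits $x_p=\ind{b_{\mathrm{left},p}\geq t}$ and $x'_p=\ind{b_{\mathrm{right},p}\geq t'}$ as linear functions of $z$. The classifier is then
\begin{equation*}
    \hat y=\sum_{p=1}^{L-g}\ReLU(x_p+x'_{p+g}-1)-\frac12 .
\end{equation*}
Further offsets only add hidden units. To require that the second motif be \emph{absent}, we replace $x'_{p+g}$ by $1-x'_{p+g}$.

\section{Discussion}

The original construction spends one layer on each motif of a rule. Theorem \ref{thm:main} shows that interactions of every order are already available in the first layer. It uses at most $\min\{L,\,nd_{max}\}+1$ heads, compared with $nd_{max}$ over all layers of the original. In exchange, it uses two filters per motif--threshold pair, or else the extra hidden layer of Corollary \ref{cor:variants}(c).

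Like the original result, ours concerns representation at a fixed length, and the normal form may be much longer than the quantified sentence. It does not describe the weights found by training, or the capacity of a network of prescribed size. In particular, our heads attend by position alone, so the rules satisfied by a sequence are read from the hidden units rather than from the attention scores.

\appendix

\section{Supplementary Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}

\paragraph{Normal form.}
Since $\ell$ is fixed, each quantifier is a finite conjunction or disjunction. Once these are expanded, every relation between positions is a constant, and an atom whose motif overhangs the sequence is false. Thus $\sigma$ is equivalent to a disjunction $\phi_1\lor\cdots\lor\phi_n$ of conjunctions of literals. (This form, without negations, is the sixth biophysical assumption of \citet{Tseng2024}.) We may assume that some atom occurs, as a constant MLP recognizes a constant sentence.

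Let $w$ be the largest motif width. A narrower motif at position $p$ lies inside window $\min\{p,L\}$, so we pad it with zeros to fill that window, counting differently padded copies as different motifs. Every strength now has the form $b_{\mu,p}=\langle W_\mu,S_p\rangle$ with $1\leq p\leq L$.

\paragraph{Motif-scanner module.}
Consider one of the $k$ pairs $(\mu,t)$. The strength of $\mu$ takes at most $4^w$ values, so for some $\delta>0$ none of them lies in $(t-\delta,t)$. Use two filters with weights $W_\mu$ and biases $\delta-t$ and $-t$. Then
\begin{equation}
\label{eq:threshold}
    \ReLU(b_{\mu,p}-t+\delta)-\ReLU(b_{\mu,p}-t)=\delta\cdot\ind{b_{\mu,p}\geq t},
\end{equation}
because both arguments are non-negative if $b_{\mu,p}\geq t$, and both are non-positive otherwise. Hence the truth value of each atom at position $p$ is a linear function of $X_p$.

\paragraph{Syntax-builder module.}
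Use one layer and a scalar memory. Then $m_0=1$, so each $W_Q$ is simply a query of our choice. In every head, let $W_K=W_V$ be the identity, so that $D=n_f+\ell$. Head $0$ has query $0$, and it weights all positions equally. For each of the $r$ positions $p$ which occur, head $p$ has query $\sqrt{D}\,(\ln 2)\,(0\Vert P_p)$. Its score is $\ln 2$ at $p$ and $0$ elsewhere, so it weights $p$ twice as heavily as any other position. The outputs are
\begin{equation*}
    z_0=\frac{1}{L}\sum_{j=1}^{L}X_j,
    \qquad
    z_p=\frac{1}{L+1}\Big(X_p+\sum_{j=1}^{L}X_j\Big),
\end{equation*}
and therefore
\begin{equation}
\label{eq:read}
    (L+1)\,z_p-L\,z_0=X_p .
\end{equation}

By (\ref{eq:threshold}) and (\ref{eq:read}), the truth value $x$ of each atom is a linear function of $z$. The number $F_i$ of false literals in $\phi_i$ is a sum of terms $1-x$ (for atoms) and $x$ (for negated atoms), so it is an affine function of $z$. Since $F_i$ is a non-negative integer which vanishes exactly when $\phi_i$ holds,
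\begin{equation}
\label{eq:and}
    \ReLU\big(1-F_i(z)\big)=\ind{\phi_i}.
\end{equation}
Take $\MLP(z)=\sum_{i=1}^{n}\ReLU(1-F_i(z))-\frac32$, which has one hidden layer of $n$ units, and let $\hat y=m_1$. Then $\hat y=1+\MLP(z)=\sum_{i=1}^{n}\ind{\phi_i}-\frac12$, which is positive if and only if $\sigma$ holds. \qed

\subsection{Proof of Corollary \ref{cor:variants}}
\label{app:cor}

\paragraph{(a) Sinusoidal encodings.}
The first coordinate of the sinusoidal encoding of $p$ is $\sin p$. Distinct integers have distinct sines because $\pi$ is irrational, so the numbers $\xi_p=e^{\sin p}$ are distinct. Use $L$ heads, indexed by $h=0,\ldots,L-1$, with $W_K=W_V$ the identity. The query of head $h$ is $h\sqrt{D}$ in that coordinate and zero elsewhere. Its scores are $h\sin p$, so
\begin{equation*}
    \Big(\sum_{p=1}^{L}\xi_p^{\,h}\Big)z_h=\sum_{p=1}^{L}\xi_p^{\,h}X_p .
\end{equation*}
The Vandermonde matrix $(\xi_p^{\,h})$ is invertible and does not depend on the sequence. Each $X_p$ is therefore a fixed linear function of $z$, which is all that was needed from (\ref{eq:read}).

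\paragraph{(b) Layer normalization.}
With unit gain and zero shift, $\LN(u)=(u-\operatorname{mean}u)/\sqrt{\operatorname{var}u+\epsilon}$ for a fixed $\epsilon\geq0$. Let $v\in\{-1,1\}^N$ list the truth values of the $N$ distinct atoms, with $-1$ for false. Under either encoding, $v$ is an affine function of $z$. Since $\dim z\geq 2kr\geq 2N$, we may choose $Tz=(v,-v,0,\ldots,0)$. This vector has mean $0$ and variance $2N/\dim z$ on every sequence, so $\LN$ multiplies it by a fixed positive number. Each $F_i$ is thus an affine function of the input to the MLP.

Use a two-dimensional memory, and choose the matrices $W_Q$ to give the same queries as before. By (\ref{eq:and}), the MLP can output $(y,-y)$, where $y=\sum_i\ind{\phi_i}-\frac12\neq0$. Let $\hat y$ be the first coordinate of $m_1$ minus the second. Then $\hat y=2y/\sqrt{y^2+\epsilon}$, which has the sign of $y$.

\paragraph{(c) One filter per motif.}
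If $W_\mu$ is non-negative, the filter with weights $W_\mu$ and zero bias has activation $b_{\mu,p}$. By (\ref{eq:read}), every strength occurring in $\sigma$ is then a linear function of $z$. The first hidden layer computes the two ReLUs of (\ref{eq:threshold}) for each atom, the second computes (\ref{eq:and}), and the prediction is as in Theorem \ref{thm:main}. \qed

\end{document}
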